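# Selection Rate of Multiple Kernel Learning with Elastic-net Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how weak a component can be and still be selected by elastic-net multiple kernel learning (MKL), and we determine this level up to constants. It can be polynomially smaller than the estimation error, but no tuning is optimal for both selection and estimation. For uncorrelated first-order Sobolev kernels, the minimax squared error is $n^{-2/3}$ per component. Up to logarithms, the best squared selection level compatible with this error is $n^{-3/4}$, and reaching the optimal level $n^{-4/5}$ raises the error to $n^{-3/5}$. A two-scale version of the penalty, which is still convex, attains both optima. For correlated kernels we prove that no kernel-wise convex penalty improves on it in the worst case. In particular, any fixed amount of correlation can push all such penalties back to the estimation rate, while other procedures still select at the optimal level.

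## 1 Introduction

Multiple kernel learning fits a function $f=\sum_{m=1}^M f_m$ whose components belong to different reproducing kernel Hilbert spaces (RKHSs). A sparsity-inducing penalty sets most components to zero, so one convex program returns both a predictor and a list of kernels.

The predictor is well understood. Meier et al. (2009), Koltchinskii and Yuan (2010) and Raskutti et al. (2012) obtained near-optimal and optimal rates by penalizing empirical and RKHS norms together. Suzuki, Tomioka and Sugiyama (2011a) analyzed the elastic-net penalty

$$
\sum_{m=1}^M\Big(\lambda_1\sqrt{\|f_m\|_n^2+\lambda_2\|f_m\|_{\mathcal H_m}^2}+\lambda_3\|f_m\|_{\mathcal H_m}^2\Big) \tag{1}
$$

with $\lambda_2=\lambda_3$. For spectral decay exponent $s$ and smoothness $q$ of the truth, they proved the minimax squared error $n^{-(1+q)/(1+q+s)}$ per active component. Suzuki and Sugiyama (2013) and Tan and Zhang (2019) extended this theory.

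Less is known about the list of kernels. Support recovery was studied by Bach (2008), Ravikumar et al. (2009), Huang et al. (2010) and Suzuki et al. (2011b). To our knowledge, the guarantees for convex estimators in these nonparametric models require each active component to be at least as large as its estimation error. Dedicated tests can find much smaller components (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017).

In this paper we ask whether (1) can find such components, and at what cost in estimation. The form of the penalty suggests the question. The condition under which it sets a component to zero is a weighted chi-square test, with bandwidth $\lambda_2$ and critical value determined by $\lambda_1$. The parameter $\lambda_3$ does not appear in that test.

We obtain the following results.

- We give matching upper and lower bounds on the selection level of (1), and on the estimation error needed to reach that level.
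- We introduce a two-scale elastic net. For uncorrelated kernels it is minimax optimal for estimation and selection simultaneously.
- We determine the best worst-case selection level of all kernel-wise convex penalties under correlation. The two-scale elastic net attains it.

The upper bounds and the minimax lower bound hold for random-design regression. The lower bounds for particular classes of estimators are proved in the white-noise form of the model.

## 2 Preliminaries

### 2.1 Formulation

Let $\Pi$ be a probability measure on the input space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Pi)$. Let $\mathcal H_1,\dots,\mathcal H_M$ be separable RKHSs with bounded measurable kernels. We first consider the *Gaussian model*, in which one observes

$$
\langle Y,h\rangle=\langle f^*,h\rangle+\varepsilon W(h)\quad(h\in L_2(\Pi)),\qquad \varepsilon=\sigma/\sqrt n .
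$$

Here $W$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. If $\Pi$ is the empirical measure of $n$ fixed inputs, this is regression with $N(0,\sigma^2)$ noise and $\|\cdot\|=\|\cdot\|_n$. If $\Pi$ is continuous, it is the white-noise model. Random inputs are treated in Section 3.4.

We study the estimators

$$
\hat f=\arg\min_{f_m\in\mathcal H_m}\ \|f\|^2-2\langle Y,f\rangle+\sum_{m=1}^M\Omega_m(f_m),\qquad \hat I=\{m:\hat f_m\ne0\}.
$$

Put $\|h\|_{m,\lambda}^2=\|h\|^2+\lambda\|h\|_{\mathcal H_m}^2$. Elastic-net MKL corresponds to

$$
\Omega_m(h)=2a_m\|h\|_{m,\lambda_2}+\lambda_3\|h\|_{\mathcal H_m}^2 . \tag{2}
$$

We allow $\lambda_1=2a_m$ to depend on the kernel. Our choice of $a_m$ is the same for all $m$ when the kernels have equal spectra. Penalties are always chosen without looking at $Y$.

### 2.2 Notations and Assumptions

Let $T_m$ be the integral operator of the $m$th kernel, with eigenvalues $\mu_{k,m}$ and orthonormal eigenfunctions $\phi_{k,m}$. Define

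$$
A_{m,\lambda}=T_m(T_m+\lambda)^{-1},\qquad \mathcal N_m(\lambda)=\operatorname{tr}A_{m,\lambda}.
$$

The norm dual to $\|\cdot\|_{m,\lambda}$ is given by

$$
|r|_{m,\lambda}^2=\sup_{h\ne0}\frac{\langle r,h\rangle^2}{\|h\|_{m,\lambda}^2}=\sum_k\frac{\mu_{k,m}}{\mu_{k,m}+\lambda}\langle r,\phi_{k,m}\rangle^2 .
$$

It is also finite almost surely for $r=W$ and $r=Y$. Let $I_0=\{m:f_m^*\neq0\}$, and fix $1\le d<M$.

**Assumption 1 (Spectral Assumption).** For some $0<s<1$ and $c_0\ge1$, we have $\mu_{k,m}\le c_0k^{-1/s}$ for all $k,m$.

**Assumption 2 (Convolution Assumption).** We have $|I_0|\le d$ and $f_m^*=T_m^{q/2}g_m^*$ with $\|g_m^*\|_{\mathcal H_m}\le R$, where $0\le q\le1$.

**Assumption 3 (Coherence Assumption).** For all $m\ne j$, $h_m\in\mathcal H_m$ and $h_j\in\mathcal H_j$,

$$
|\langle h_m,h_j\rangle|\le\frac\theta d\,\|h_m\|\,\|h_j\| .
$$

The first two assumptions follow Suzuki et al. (2011a). The third is the usual mutual coherence condition for support recovery. Centered additive models with independent coordinates have $\theta=0$.

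Let $\mathcal F(\rho)$ consist of the functions satisfying Assumption 2 with $\|f_m^*\|\ge\rho$ for all $m\in I_0$. It contains $0$. A procedure *selects at level $\rho$* if $P(\hat I=I_0)\ge1-\delta$ for every $f^*\in\mathcal F(\rho)$.

Put $L=\log(M/\delta)$. We use an estimation scale and a testing scale:

$$
\begin{aligned}
\lambda_{\rm e}&=(\varepsilon^2/R^2)^{\frac1{1+q+s}},& N_{\rm e}&=\lambda_{\rm e}^{-s},&\rho_{\rm e}^2&=R^2\lambda_{\rm e}^{1+q}=\varepsilon^2N_{\rm e},\\
\lambda_{\rm t}&=(\varepsilon^2\sqrt L/R^2)^{\frac2{2+2q+s}},& N_{\rm t}&=\lambda_{\rm t}^{-s},&\rho_{\rm t}^2&=R^2\lambda_{\rm t}^{1+q}=\varepsilon^2\sqrt{LN_{\rm t}} .
\end{aligned}
$$

We work in the nonparametric regime $L\le N_{\rm e}$, where the minimax squared error has order $d\rho_{\rm e}^2$. From $N_{\rm t}=N_{\rm e}(N_{\rm e}/L)^{s/(2+2q+s)}$ and $s<1$ we get

$$
L\le N_{\rm e}\le N_{\rm t},\qquad N_{\rm t}^3L\le N_{\rm e}^4,\qquad N_{\rm t}\le N_{\rm e}^2\le R^2/\varepsilon^2 . \tag{3}
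$$

Constants depend only on $s,q$ and the constants in the spectral and sup-norm assumptions. Throughout, $\delta\le\delta_0$ and $\theta\le\theta_0$ for sufficiently small constants $\delta_0,\theta_0>0$. In particular, $L$ and $N_{\rm e}$ exceed any required constant.

## 3 Selection rate analysis

### 3.1 The selection rate of elastic-net MKL

For $0<\lambda\le1$, define

$$
B(\lambda)=\min\{\varepsilon^2\lambda^{-s},R^2\},\qquad D(\lambda)=\varepsilon^2\sqrt{L\lambda^{-s}}+\theta^2B(\lambda),
$$

$$
\Psi(\lambda)=\max\Big\{D(\lambda),\ D(\lambda)^{\frac{1+q}{2+q}}\,(R^2\lambda^{1+q})^{\frac1{2+q}}\Big\}.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $K,C$ with the following property. In (2), take*

$$
\lambda_2\in[\lambda_{\rm t},\lambda_{\rm e}],\qquad\lambda_3=\lambda_{\rm e},\qquad a_m^2=\varepsilon^2\mathcal N_m(\lambda_2)+KD(\lambda_2).
$$

*Then, with probability at least $1-\delta$,*

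$$
\{m:\|f_m^*\|^2\ge C\Psi(\lambda_2)\}\subseteq\hat I\subseteq I_0,\qquad\|\hat f-f^*\|^2\le Cd\,B(\lambda_2).
$$

The proof is in Appendix A. The coefficient of $\varepsilon^2\mathcal N_m(\lambda_2)$ is exactly one. Estimation theory usually takes a large multiple of this term, which hides the weak components.

For the lower bounds we use the following *star designs*. Every kernel has eigenvalues $k^{-1/s}$, and we identify $h_m$ with its coefficient sequence in the basis $(\phi_{k,m})_k$. Given a finite-rank orthogonal projection $P$ on $\ell_2$, set

$$
\langle h_M,h_j\rangle=\frac\theta d\langle h_M,Ph_j\rangle_{\ell_2}\qquad(j\le d).
$$

All other pairs of RKHSs are orthogonal. These designs satisfy Assumptions 1 and 3.

**Theorem 2.** *Consider the star design in which $P$ projects on the first coordinate. Let $a_m\ge0$, $\lambda_2>0$ and $\lambda_3\ge0$ be arbitrary, and suppose that elastic-net MKL selects at a level $\rho\le R$. Then*

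$$
\rho^2\ge c\,\Psi(\min\{\lambda_2,1\}).
$$

*If also $\lambda_2\le\lambda_{\rm e}$, then for some $f^*\in\mathcal F(\rho)$ we have $\|\hat f-f^*\|^2\ge cd\,B(\lambda_2)$ with probability at least $1/2$.*

The proof is in Appendix B. Thus both conclusions of Theorem 1 are sharp.

The first entry in the definition of $\Psi$ decreases with $\lambda$, and the second increases. Up to constants, $\Psi$ is therefore minimized at $\lambda^\circ=\max\{\lambda_{\rm t},\theta^{2/(1+q+s)}\lambda_{\rm e}\}$. The best squared selection level of elastic-net MKL is

$$
\Psi(\lambda^\circ)\asymp\rho_{\rm t}^2+\theta^{\frac{2(1+q)}{1+q+s}}\rho_{\rm e}^2 . \tag{4}
$$

As $\varepsilon/R\to0$, an error of order $d\rho_{\rm e}^2$ forces $\lambda_2\gtrsim\lambda_{\rm e}$. The best squared level compatible with minimax estimation is then

$$
\Psi(\lambda_{\rm e})\asymp\rho_{\rm e}^2\Big(\sqrt{L/N_{\rm e}}+\theta^2\Big)^{\frac{1+q}{2+q}} . \tag{5}
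$$

It is attained with $\lambda_2=\lambda_3$, the choice of Suzuki et al. (2011a).

### 3.2 Minimax selection with a two-scale penalty

The conflict arises because a sensitive test needs a small $\lambda_2$ and hence a large $a_m$, and the same $a_m$ shrinks the strong components. We remove it by giving each component a second, cheaper way to enter the model:

$$
\Omega_m(h)=2\min_{h=u+v}\big\{a_m\|u\|_{m,\lambda_2}+b\|v\|_{m,\lambda_3}\big\}+\lambda_3\|h\|_{\mathcal H_m}^2 . \tag{6}
$$

In regression this is still a second-order cone program.

**Theorem 3.** *Suppose Assumptions 1–3 hold. There are constants $K,K',C$ with the following property. In (6), take*

$$
\lambda_2=\lambda_{\rm t},\quad\lambda_3=\lambda_{\rm e},\quad b=K'\rho_{\rm e},\quad a_m^2=\varepsilon^2\mathcal N_m(\lambda_{\rm t})+K(\rho_{\rm t}^2+\theta^2\rho_{\rm e}^2).
$$

*Then, with probability at least $1-\delta$,*

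$$
\{m:\|f_m^*\|^2\ge C(\rho_{\rm t}^2+\theta^2\rho_{\rm e}^2)\}\subseteq\hat I\subseteq I_0,\qquad\|\hat f-f^*\|^2\le Cd\rho_{\rm e}^2 .
$$

The proof is in Appendix A. The term $\rho_{\rm t}^2$ is unavoidable, by the classical testing argument (Ingster and Suslina, 2003). We include its proof in Appendix C.

**Proposition 4.** *If $\mu_{k,m}\ge c_0'k^{-1/s}$ for all $k,m$, then no procedure selects at level $c\rho_{\rm t}$.*

### 3.3 The limit of convex penalties

A *kernel-wise convex penalty* is a sum $\sum_m\Omega_m(f_m)$ in which each $\Omega_m$ is a convex function of the coefficient sequence of $f_m$, takes values in $(-\infty,\infty]$, and satisfies $\Omega_m(0)=0$. It may depend on the spectra and on all parameters of the problem, including $\rho$ and $\theta$. The class contains (2), (6), the penalty of Koltchinskii and Yuan (2010), and every group lasso whose groups lie within single kernels. Nonexistence of a minimizer counts as a failure to select.

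**Theorem 5.** *There are constants $c,C$ such that the following hold for $0<\rho\le c\,\theta\rho_{\rm e}$.*

*(a) Every kernel-wise convex penalty fails to select at level $\rho$ on some star design.*

*(b) If $d\ge\theta^2\sqrt{N_{\rm e}}$, there is one star design on which all kernel-wise convex penalties fail to select at level $\rho$.*

*(c) On every star design, some procedure that knows the design selects at level $C\rho_{\rm t}$.*

The proof is in Appendix B. Together, Theorem 3, Proposition 4 and Theorem 5(a) show that the best worst-case squared selection level of kernel-wise convex penalties has exact order

$$
\rho_{\rm t}^2+\theta^2\rho_{\rm e}^2 . \tag{7}
$$

By (b), tailoring the penalty to the correlations does not help once $d\ge\theta^2\sqrt{N_{\rm e}}$. By (c), the second term in (7) is a limitation of this class of estimators.

### 3.4 Random design

Now let $y_i=f^*(x_i)+\epsilon_i$, with $x_i$ drawn independently from $\Pi$ and independent $N(0,\sigma^2)$ noise. The estimators use the empirical loss and the empirical norm. In $a_m$, we compute $\mathcal N_m(\lambda)$ from the Gram matrix $\boldsymbol K_m$ as $\operatorname{tr}[\boldsymbol K_m(\boldsymbol K_m+n\lambda)^{-1}]$. Assumptions and conclusions still refer to $L_2(\Pi)$.

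**Assumption 4 (Sup-norm Assumption).** $\|h\|_\infty\le C_1\|h\|^{1-s}\|h\|_{\mathcal H_m}^s$ for all $m$ and $h\in\mathcal H_m$.

**Theorem 6.** *Suppose Assumptions 1–4 hold, $\delta\le1/n$, and $dN_{\rm e}\le c_1\sqrt n$ for a small constant $c_1$. Then Theorems 1 and 3 and Proposition 4 hold for random design, with different constants.*

The proof is in Appendix C. Assumption 4 and a condition of the form $dN_{\rm e}\lesssim\sqrt n$ are also required for the estimation bound of Suzuki et al. (2011a).

### 3.5 Comparison with existing results

Selection at testing rates is known for procedures designed for that purpose. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) threshold quadratic statistics in the white-noise model. Comminges and Dalalyan (2012) and Wahl (2014) study related selectors. Our question is whether the support of a convex estimator can do as well.

The closest result for a convex estimator is by Kolar et al. (2011). They calibrate the group lasso to second order in the normal means model, where the groups are finite-dimensional and decouple. Our calibration follows the same idea. Here the components interact, and their smoothness creates the trade-off between (4) and (5).

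It is also known that kernel tests and kernel estimators need different bandwidths (Shang and Cheng, 2013; Cho and Liu, 2026), and tests with weights $\mu/(\mu+\lambda)$ appear in Balasubramanian et al. (2021). Penalties formed by minimizing over decompositions were used by Jacob et al. (2009) and Jalali et al. (2010). Our proofs use the Lipschitz dependence of a convex fit on the noise, as in Bellec and Tsybakov (2017). Bellec (2018) related noise suppression to bias for convex estimators. Theorem 5 turns a bias of this kind into a lower bound for selection.

**Table 1.** Squared selection levels and squared errors. The example has $s=1/2$ and $q=0$. Logarithms are omitted, and the last column is for $\theta=0$.

| Method | Squared level | Example: squared level | Example: squared error |
|---|---|---|---|
| Elastic net with minimax error | (5) | $n^{-3/4}+\theta\,n^{-2/3}$ | $d\,n^{-2/3}$ |
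| Elastic net tuned for selection | (4) | $n^{-4/5}+\theta^{4/3}n^{-2/3}$ | $d\,n^{-3/5}$ |
| Two-scale elastic net | (7) | $n^{-4/5}+\theta^2n^{-2/3}$ | $d\,n^{-2/3}$ |
| Lower bound for all procedures | $\rho_{\rm t}^2$ | $n^{-4/5}$ | $d\,n^{-2/3}$ |

## 4 Conclusion and Discussion

Elastic-net MKL can select kernels whose contributions are too small to estimate. Its three parameters cannot make selection and estimation optimal together, but a second scale in the $\ell_1$-term can. Under correlation, the bias of a sparse convex fit is mistaken for signal by other kernels, which gives the limit (7).

Our tuning uses $\sigma$, the smoothness parameters and a bound on $\theta$, and we have not treated adaptation to them. We have not proved Theorems 2 and 5 for independently sampled inputs. We also do not know whether the condition on $d$ in Theorem 5(b) is needed.

## Appendix A. Proofs of Theorems 1 and 3

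We prove both theorems under conditions that can also be verified for a random design.

**Proposition 7.** *In the Gaussian model, let $|I_0|\le d$, $\lambda_2\in[\lambda_{\rm t},\lambda_{\rm e}]$ and $\lambda_3=\lambda_{\rm e}$. Suppose that for some $C_0\ge1$ and $\omega\ge0$, and all $m\ne j$, $h_m\in\mathcal H_m$, $h_j\in\mathcal H_j$:*

- *(C1) $\mathcal N_m(\lambda)\le C_0\lambda^{-s}$ for $\lambda\in\{\lambda_2,\lambda_{\rm e}\}$;*
- *(C2) $|\langle h_m,h_j\rangle|\le\omega\|h_m\|_{m,\lambda_2}\|h_j\|_{j,\lambda_2}$;*
- *(C3) $\operatorname{tr}(A_{m,\lambda_2}A_{j,\lambda_{\rm e}})\le C_0\omega^2N_{\rm e}$;*
- *(C4) $\lambda_{\rm e}|\langle f_m^*,h_m\rangle_{\mathcal H_m}|\le C_0\rho_{\rm e}\|h_m\|_{m,\lambda_{\rm e}}$.*

*For penalty (2), put $\beta^2=\varepsilon^2\lambda_2^{-s}$. For penalty (6), put $\beta=\rho_{\rm e}$ and $b=(\sqrt{C_0}+3)\rho_{\rm e}$. Let*

$$
D\ge\varepsilon^2\sqrt{L\lambda_2^{-s}}+(d\omega)^2\beta^2,\qquad a_m^2=\varepsilon^2\mathcal N_m(\lambda_2)+KD .
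$$

*There are $K,C,c$ depending only on $C_0,q$ such that, if $d\omega\le c$, the following hold with probability at least $1-\delta/2$.*

*(i) $\hat I\subseteq I_0$ and $\sum_m\|\hat f_m-f_m^*\|_{m,\lambda_{\rm e}}^2\le Cd(\beta^2+D)$.*

*(ii) $\hat I$ contains every $m$ for which*

$$
\|f_m^*\|_{\mathcal H_m}^{1+q}\le C_0R\|f_m^*\|^q,\qquad\|f_m^*\|^2\ge C\max\Big\{D,\ D^{\frac{1+q}{2+q}}(R^2\lambda_2^{1+q})^{\frac1{2+q}}\Big\}. \tag{8}
$$

**Proof.** We choose $K$ first, and then $c\le1/2$ so small that $Kc^2\le1$. The constants in Steps 1–3 do not depend on $K$.

Both penalties have the form $2\nu_m(h)+\lambda_{\rm e}\|h\|_{\mathcal H_m}^2$, where $\nu_m$ is a norm satisfying

$$
\nu_m\le\bar b\,\|\cdot\|_{m,\lambda_{\rm e}},\qquad\bar b^2\le C\beta^2+KD .
$$

Indeed, take $\bar b=\max_ma_m$ for (2) and $\bar b=b$ for (6).

Given the residual $r$ left by the other components, $f_m=0$ is optimal exactly when $\langle r,h\rangle\le\nu_m(h)$ for all $h$. For (2) this means $|r|_{m,\lambda_2}\le a_m$. For (6) it means

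$$
|r|_{m,\lambda_2}\le a_m\quad\text{and}\quad|r|_{m,\lambda_{\rm e}}\le b .
$$

Let $\hat f^S$ be the unique minimizer using only the kernels in $S$. Put

$$
r_m=Y-\hat f^{I_0\setminus\{m\}},\qquad G_m=|r_m|_{m,\lambda_2}.
$$

If $r_m$ satisfies the zero condition for every $m\notin I_0$, then $\hat f=\hat f^{I_0}$. If $m\in I_0$ and $\hat f_m^{I_0}=0$, then $\hat f^{I_0}=\hat f^{I_0\setminus\{m\}}$, and so $G_m\le a_m$. It therefore suffices to study $r_m$.

Fix $m$ that is either inactive or satisfies (8). Write $S=I_0\setminus\{m\}$ and $|\cdot|=|\cdot|_{m,\lambda_2}$. For $u=\sum_{j\in S}u_j$, put $V(u)^2=\sum_j\|u_j\|_{j,\lambda_{\rm e}}^2$. Since $\lambda_2\le\lambda_{\rm e}$, (C2) gives

$$
Q(u):=\|u\|^2+\lambda_{\rm e}\sum_j\|u_j\|_{\mathcal H_j}^2\ge\tfrac12V(u)^2,\qquad|u|\le\omega\sqrt d\,V(u). \tag{9}
$$

*Step 1 (The signal).* Let $m$ be active. Put $x=\|f_m^*\|^2$, $F=\|f_m^*\|_{m,\lambda_2}$ and $x_0=R^2\lambda_2^{1+q}\le\rho_{\rm e}^2$. The first condition in (8) gives

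$$
F^2\le Cx\max\{1,(x_0/x)^{1/(1+q)}\}.
$$

By duality, $|f_m^*|\ge x/F$. Considering the cases $x\ge x_0$ and $x<x_0$, we obtain

$$
|f_m^*|^2\ge c'x\min\{1,(x/x_0)^{1/(1+q)}\},\qquad F^2\le C(|f_m^*|^2+\rho_{\rm e}^2). \tag{10}
$$

For inactive $m$, put $F=0$.

*Step 2 (The error of the other components).* Let $h=\hat f^S-\sum_{j\in S}f_j^*$. Comparing the objective at $\hat f^S$ and at $(f_j^*)_{j\in S}$ gives

$$
Q(h)\le2\langle f_m^*,h\rangle+2\varepsilon W(h)-2\lambda_{\rm e}\sum_j\langle f_j^*,h_j\rangle_{\mathcal H_j}+2\sum_j\nu_j(h_j).
$$

By (C2), (C4) and the Cauchy–Schwarz inequality,

$$
V(h)\le4\varepsilon\Big(\sum_{j\in S}|W|_{j,\lambda_{\rm e}}^2\Big)^{1/2}+4\sqrt d\,(\omega F+C_0\rho_{\rm e}+\bar b). \tag{11}
$$

We have $\mathrm E|W|_{j,\lambda_{\rm e}}^2\le C_0N_{\rm e}$ and $\rho_{\rm e}\le\beta$. Hence (9) and (10) imply, for small $c$,

$$
\mathrm E|h|^2\le C(d\omega)^2\big(\beta^2+KD+|f_m^*|^2\big)\le C'D+\tfrac14|f_m^*|^2 . \tag{12}
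$$

*Step 3 (The covariance between the fit and the noise).* Replace $Y$ by $Y+v$ with $v\in L_2(\Pi)$, and let $\Delta$ be the resulting change in $\hat f^S$. Adding the strong convexity inequalities for the two problems gives

$$
Q(\Delta)\le\langle v,\Delta\rangle. \tag{13}
$$

In particular, $\|v-\Delta\|\le\|v\|$. Thus $G_m$ is an $\varepsilon$-Lipschitz function of $W$.

Next take $v=te$ with $\|e\|=1$ and $t\ne0$. Combining (9) and (13) with

$$
|\langle e,\Delta\rangle|\le V(\Delta)\Big(\sum_{j\in S}|e|_{j,\lambda_{\rm e}}^2\Big)^{1/2}
$$

yields

$$
0\le\frac{\langle e,\Delta\rangle}t\le2\sum_{j\in S}\langle e,A_{j,\lambda_{\rm e}}e\rangle .
$$

Condition on the noise orthogonal to $e$ and integrate by parts in the Gaussian variable $W(e)$. This gives

$$
0\le\mathrm E\big[W(e)\langle h,e\rangle\big]\le2\varepsilon\sum_{j\in S}\langle e,A_{j,\lambda_{\rm e}}e\rangle .
$$

Now expand $G_m^2=|\varepsilon W+f_m^*-h|^2$ in the eigenbasis of $A_{m,\lambda_2}$, and apply this bound to each eigenvector. By (C3),

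$$
\mathrm EG_m^2=\varepsilon^2\mathcal N_m(\lambda_2)+\mathrm E|f_m^*-h|^2-\Xi,\qquad0\le\Xi\le4C_0d\omega^2\rho_{\rm e}^2\le4C_0D .
$$

Using (12) and $|f_m^*-h|^2\ge\frac12|f_m^*|^2-|h|^2$, we conclude that

$$
\mathrm EG_m^2-\varepsilon^2\mathcal N_m(\lambda_2)\ \begin{cases}\le CD&(m\notin I_0),\\ \ge\frac14|f_m^*|^2-CD&(m\text{ as in (8)}).\end{cases} \tag{14}
$$

*Step 4 (Concentration).* We use the Gaussian concentration inequality and the bound $\operatorname{Var}G_m\le\varepsilon^2$. Each of the following inequalities fails with probability at most $e^{-2L}$:

$$
\begin{aligned}
G_m&\le(\mathrm EG_m^2)^{1/2}+2\varepsilon\sqrt L&&(m\notin I_0),\\
G_m&\ge(\mathrm EG_m^2)^{1/2}-3\varepsilon\sqrt L&&(m\text{ as in (8)}),\\
\varepsilon|W|_{m,\lambda_{\rm e}}&\le(\sqrt{C_0}+2)\rho_{\rm e}&&(1\le m\le M).
\end{aligned}
$$

They all hold with probability at least $1-2Me^{-2L}\ge1-\delta/2$. We work on this event. Note that $\varepsilon^2L\le D$ and $\varepsilon^2\sqrt{L\mathcal N_m(\lambda_2)}\le\sqrt{C_0}D$.

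For inactive $m$, (14) gives $G_m^2\le\varepsilon^2\mathcal N_m(\lambda_2)+C''D$, where $C''$ does not depend on $K$. Take $K\ge C''$, so that $G_m\le a_m$. For penalty (6), (9) and (11) also give, when $c$ is small,

$$
|r_m|_{m,\lambda_{\rm e}}\le(\sqrt{C_0}+2)\rho_{\rm e}+Cd\omega\rho_{\rm e}\le b .
$$

Hence $\hat f=\hat f^{I_0}$, and (11) with $S=I_0$ proves (i).

Finally, $(a_m+3\varepsilon\sqrt L)^2\le\varepsilon^2\mathcal N_m(\lambda_2)+CD$, where $C$ now depends on $K$. By (14), we have $G_m>a_m$ once $|f_m^*|^2$ is a sufficiently large multiple of $D$. This follows from (8) and (10), which proves (ii). ∎

**Proof of Theorems 1 and 3.** Take $\omega=\theta/d$. Assumption 1 gives (C1), and Assumption 3 gives (C2). Assumption 3 also gives $\langle\phi_{k,j},A_{m,\lambda_2}\phi_{k,j}\rangle\le\omega^2$, and summing over $k$ proves (C3).

As in Suzuki et al. (2011a), (C4) follows from $\lambda^{1-q}T_m^q\preceq T_m+\lambda$. Hölder's inequality in the eigenbasis gives $\|f_m^*\|_{\mathcal H_m}^{1+q}\le R\|f_m^*\|^q$.

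Apply Proposition 7 with $D=D(\lambda_2)$ for Theorem 1. For Theorem 3, use $D=\rho_{\rm t}^2+\theta^2\rho_{\rm e}^2$, which is at least $R^2\lambda_{\rm t}^{1+q}$. In both cases $D\le2\beta^2$, and

$$
\|\hat f-f^*\|^2\le(1+\theta)\sum_{m\in I_0}\|\hat f_m-f_m^*\|^2 . \qquad∎
$$

## Appendix B. Proofs of Theorems 2 and 5

### B.1 Convex penalties on star designs

Put $\omega=\theta/d$. To realize a star design, split a uniformly bounded infinite orthonormal system into sequences $\boldsymbol\psi_1,\dots,\boldsymbol\psi_M$. Use $\boldsymbol\psi_m$ as the eigenfunctions of kernel $m<M$. For kernel $M$, use

$$
\omega P\sum_{j\le d}\boldsymbol\psi_j+(I-d\omega^2P)^{1/2}\boldsymbol\psi_M .
$$

Let $y_m=(\langle Y,\phi_{k,m}\rangle)_k$. We write $z$ and $z_j$ for standard Gaussian sequences and $e_k$ for the coordinate vectors. Call $x\in\ell_2$ *admissible* if $\|x\|\ge\rho$ and $\sum_kk^{(1+q)/s}x_k^2\le R^2$.

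For a kernel-wise convex penalty, define

$$
\mathcal K_m=\{y:2\langle y,h\rangle\le\Omega_m(h)\text{ for all }h\in\mathcal H_m\}.
$$

Let $\eta_m(y)$ minimize $\|h\|^2-2\langle y,h\rangle+\Omega_m(h)$, with $\eta_m(y)=0$ if no minimizer exists. By convexity, zero is the minimizer exactly when $y\in\mathcal K_m$.

A minimizer $\eta$ satisfies $2\|\eta\|^2\le2\langle y,\eta\rangle-\Omega_m(\eta)$ by strong convexity. Therefore

$$
\|\eta_m(y)\|\le\|y-y'\|\qquad\text{for all }y'\in\mathcal K_m . \tag{15}
$$

**Lemma 8.** *Suppose the estimator selects at level $\rho$ on the star design with projection $P$.*

*(a) $\sum_{m<M}\Pr(\varepsilon z\notin\mathcal K_m)\le2\delta$.*

*(b) $\Pr(x+\varepsilon z\in\mathcal K_m)\le\delta$ for every $m$ and every admissible $x$.*

*(c) Let $v$ be admissible, let $y_j=v+\varepsilon z_j$ with $z_1,\dots,z_d$ independent, and put $X=\omega P\sum_{j\le d}(y_j-\eta_j(y_j))$. For $z$ independent of $X$,*

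$$
\Pr(X+\varepsilon z\in\mathcal K_M)\ge1-\delta-\tfrac12d\omega^2\sqrt{\operatorname{rank}P}.
$$

**Proof.** (a) When $f^*=0$, success requires $y_m\in\mathcal K_m$ for every $m$. These events are independent for $m<M$. Their failure probabilities therefore sum to at most $-\log(1-\delta)\le2\delta$.

(b) If the only nonzero component is $f_m^*=x$, success requires $\hat f_m=\eta_m(y_m)\ne0$, and $y_m$ has the law of $x+\varepsilon z$.

(c) Take $f_1^*=\dots=f_d^*=v$. Then $y_M=\omega P\sum_{j\le d}y_j+\varepsilon\tilde z$, where $\tilde z\sim N(0,I-d\omega^2P)$ is independent of $y_1,\dots,y_d$. On success, $\hat f_j=\eta_j(y_j)$ for $j\le d$. The optimality of $\hat f_M=0$ then gives $X+\varepsilon\tilde z\in\mathcal K_M$.

The Kullback–Leibler divergence of the law of $\tilde z$ from that of $z$ is at most $\frac12(d\omega^2)^2\operatorname{rank}P$. Pinsker's inequality completes the proof. ∎

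### B.2 Proof of Theorem 2

Put $\lambda=\min\{\lambda_2,1\}$ and $N=\lfloor\lambda^{-s}\rfloor$. After multiplying both sides of the zero condition by $\max\{1,\lambda_2\}$, we can write

$$
\mathcal K_m=\Big\{y:\sum_kw_ky_k^2\le\varepsilon^2\sum_kw_k+t_m\Big\}
$$

for some real $t_m$, where

$$
\tfrac12\min\{1,k^{-1/s}/\lambda\}\le w_k\le\min\{1,k^{-1/s}/\lambda\}.
$$

In particular, $w_k\ge1/2$ for $k\le N$.

We use a standard consequence of hypercontractivity and the Paley–Zygmund inequality. There is an absolute constant $p_0\in(0,0.1]$ such that every centered Gaussian polynomial $Z$ of degree at most two satisfies

$$
\Pr\big(Z\ge p_0(\mathrm EZ^2)^{1/2}\big)\ge p_0 . \tag{16}
$$

*Step 1 (Detection bounds $t_m$ from above).* The vector $\rho e_k$ with $k=\lfloor(R/\rho)^{2s/(1+q)}\rfloor$ is admissible. Under this signal, the quadratic statistic has mean $\varepsilon^2\sum_lw_l+w_k\rho^2$. By (16), it falls below its mean with probability at least $p_0>\delta$. Lemma 8(b) therefore gives, for every $m$,

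$$
t_m\le w_k\rho^2\le C\rho^2\min\{1,(\rho/R)^{2/(1+q)}/\lambda\}. \tag{17}
$$

*Step 2 (Noise bounds some $t_m$ from below).* By Lemma 8(a), some $m<M$ has $\Pr(\varepsilon z\notin\mathcal K_m)\le4e^{-L}$. Choose an integer $\ell\ge\max\{1,cL\}$ with $p_0^{\ell+1}>4e^{-L}$.

If $\ell\le N$, take $\ell$ disjoint blocks of $\lfloor N/\ell\rfloor$ coordinates among the first $N$. Apply (16) to $\sum w_k(z_k^2-1)$ on each block and on the remaining coordinates. If $\ell>N$, use $\Pr(z_1^2\ge1+\ell)\ge10^{-\ell}$ and apply (16) to the remaining coordinates. In both cases,

$$
\Pr\Big(\sum_kw_k(z_k^2-1)\ge c\sqrt{NL}\Big)\ge p_0^{\ell+1}.
$$

Thus $t_m\ge c\varepsilon^2\sqrt{NL}$.

*Step 3 (Strong components are biased).* Put $N'=\min\{N,\lfloor R^2/(16\varepsilon^2)\rfloor\}$, so that $\varepsilon^2N'\asymp B(\lambda)$. We may assume that $N'$ exceeds a large constant. This holds by (3) when $\lambda_2\le\lambda_{\rm e}$. If it fails, Step 2 already gives $t_m\ge cD(\lambda)$, which suffices for Step 4.

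Take $f_j^*=Re_1$ for $j\le d$, so that $y_j=Re_1+\varepsilon z_j$. Call $j$ *good* if

$$
\varepsilon z_j\in\mathcal K_j,\qquad\tfrac12N'\le\sum_{k=2}^{N'}z_{jk}^2\le2N',\qquad|z_{j1}|\le0.1\sqrt{N'} .
$$

Each $j$ is good with probability at least $0.95$. By Markov's inequality, at least $d/2$ indices are good with probability at least $0.9$.

For a good $j$, let $\gamma^2=\frac38\varepsilon^2\sum_{k=2}^{N'}z_{jk}^2$ with $\gamma>0$. Form $y'$ from $\varepsilon z_j$ by halving coordinates $2,\dots,N'$ and replacing the first coordinate by $\gamma$. This does not increase the quadratic statistic, so $y'\in\mathcal K_j$. Since $y_{j1}\ge2\gamma$, (15) gives

$$
\|\eta_j(y_j)\|^2\le(y_{j1}-\gamma)^2+\tfrac23\gamma^2\le(y_{j1}-\gamma/2)^2 .
$$

It follows that

$$
y_{j1}-\eta_j(y_j)_1\ge0.2\,\varepsilon\sqrt{N'},\qquad R-\eta_j(y_j)_1\ge0.1\,\varepsilon\sqrt{N'} .
$$

On success we have $\hat f_j=\eta_j(y_j)$, so the second inequality proves the lower bound on the error.

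*Step 4 (The bias reaches kernel $M$).* Penalty (2) is nondecreasing in the absolute value of each coefficient. Hence $\eta_j(y_j)_1$ lies between $0$ and $y_{j1}$, and $y_{j1}-\eta_j(y_j)_1\ge-\varepsilon|z_{j1}|$ for every $j$. Also, $\sum_j|z_{j1}|\le10d$ with probability at least $0.9$.

The vector $X$ in Lemma 8(c) is a multiple of $e_1$. With probability at least $0.8$, it satisfies

$$
X_1\ge\theta\varepsilon(0.1\sqrt{N'}-10)\ge\theta\varepsilon\sqrt{N'}/20 .
$$

If $t_M<w_1\theta^2\varepsilon^2N'/400$, then (16), applied conditionally on $X$, gives $\Pr(X+\varepsilon z\notin\mathcal K_M)\ge0.8p_0$. This contradicts Lemma 8(c) when $\delta_0$ and $\theta_0$ are small. Hence $t_M\ge c\theta^2B(\lambda)$.

Together with Step 2, this gives $\max_mt_m\ge cD(\lambda)$. Substituting in (17) yields $\rho^2\ge c\Psi(\lambda)$. ∎

### B.3 Proof of Theorem 5

Let $N=\lfloor N_{\rm e}\rfloor$, and let $P_N$ project on the first $N$ coordinates. Every $x$ in the range of $P_N$ with $\rho\le\|x\|\le\rho_{\rm e}$ is admissible.

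Put $\tau=0.01$ and draw $v\sim N(0,\tau^2\varepsilon^2P_N)$. For (a), let $P$ project on the span of $v$. For (b), let $P=P_N$. In both cases,

$$
d\omega^2\sqrt{\operatorname{rank}P}\le1 .
$$

Suppose one penalty selects at level $\rho$ on all the designs used for (a), or on the single design used for (b). The sets $\mathcal K_m$ and the maps $\eta_m$ do not depend on $v$.

*Step 1 (The fit removes little of $v$).* Let $y_j=v+\varepsilon z_j$ and

$$
y_j'=(1+\tau^2)^{-1/2}P_Ny_j+(I-P_N)y_j .
$$

Averaged over $v$, each $y_j'$ has exactly the law of $\varepsilon z$. By Lemma 8(a) and a union bound, $y_j'\in\mathcal K_j$ for all $j\le d$ with probability at least $1-2\delta$. On that event, (15) gives

$$
\|\eta_j(y_j)\|\le(\sqrt{1+\tau^2}-1)\|P_Ny_j'\|\le\tfrac12\tau^2\|P_Ny_j'\| .
$$

Thus the fit has order $\tau^2$, while the signal has order $\tau$. By Markov's inequality, with probability at least $0.9-2\delta$,

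$$
\sum_{j\le d}\|\eta_j(y_j)\|\le5\tau^2d\varepsilon\sqrt N .
$$

*Step 2 (The residual imitates a signal).* Put $\bar v=v/\|v\|$. Each of the following three events has probability at least $0.99$:

$$
\tfrac12\tau\varepsilon\sqrt N\le\|v\|\le2\tau\varepsilon\sqrt N,\qquad\Big|\sum_j\langle z_j,\bar v\rangle\Big|\le3\sqrt d,\qquad\Big\|P_N\sum_jz_j\Big\|\le2\sqrt{dN}.
$$

Combine them with Step 1. With probability at least $0.85$, the vector $X$ of Lemma 8(c) satisfies

$$
\langle X,\bar v\rangle\ge\theta\varepsilon\big(\tfrac12\tau\sqrt N-3-5\tau^2\sqrt N\big)\ge\tfrac14\tau\theta\varepsilon\sqrt N,\qquad\|X\|\le3\theta\varepsilon\sqrt N\le\rho_{\rm e}.
$$

If $\rho\le c\theta\rho_{\rm e}$ with $c$ small, then $X$ is admissible on this event. Lemma 8(b) gives

$$
\Pr(X+\varepsilon z\in\mathcal K_M)\le0.15+\delta .
$$

On the other hand, $v$ is admissible with probability at least $0.99$. Averaging Lemma 8(c) over $v$ gives

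$$
\Pr(X+\varepsilon z\in\mathcal K_M)\ge0.49-\delta .
$$

This contradiction proves (a) and (b).

*Step 3 (Proof of (c)).* The Gram operator $\Gamma$ of all the eigenfunctions is a finite-rank perturbation of the identity, and $\Gamma\succeq(1-\sqrt d\,\omega)I\succeq I/2$. Thus $\tilde y=\Gamma^{-1}(y_1,\dots,y_M)$ is Gaussian with mean $(f_1^*,\dots,f_M^*)$ and covariance at most $2\varepsilon^2I$.

Let $G_m$ be the Euclidean norm of the first $\lceil N_{\rm t}\rceil$ coordinates of $\tilde y_m$. It is $\sqrt2\varepsilon$-Lipschitz in the noise. Under $f_m^*=0$, its second moment is a known number $\kappa_m\le2\varepsilon^2\lceil N_{\rm t}\rceil$. In general, Assumption 2 gives

$$
\mathrm EG_m^2\ge\kappa_m+\|f_m^*\|^2-\rho_{\rm t}^2 .
$$

The concentration argument in Step 4 of Proposition 7 now shows that the rule $G_m^2>\kappa_m+K\rho_{\rm t}^2$ selects at level $C\rho_{\rm t}$. ∎

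## Appendix C. Proofs of Theorem 6 and Proposition 4

We use two concentration inequalities for independent, identically distributed vectors in a separable Hilbert space. Let $u\ge1$.

- If $\|Z_i\|\le U$, then $\|n^{-1}\sum_iZ_i-\mathrm EZ_1\|\le CU\sqrt{u/n}$ with probability at least $1-2e^{-u}$ (Pinelis, 1994).
- If $\|Z_i\|^2\le U$ with $U\ge1$, and $\Sigma=\mathrm E[Z_1\otimes Z_1]\preceq2I$, then $\|n^{-1}\sum_iZ_i\otimes Z_i-\Sigma\|_{\rm op}\le C(\sqrt{Uu/n}+Uu/n)$ with probability at least $1-CUe^{-u}$ (Tropp, 2015, Chapter 7; Minsker, 2017).

**Proof of Theorem 6 (upper bounds).** Let $\Phi_{m,\lambda}(x)$ represent evaluation at $x$ in $(\mathcal H_m,\|\cdot\|_{m,\lambda})$. Assumption 4 gives $\|\Phi_{m,\lambda}(x)\|_{m,\lambda}^2\le C_1^2\lambda^{-s}$.

Apply the second inequality to $(\Phi_{m,\lambda_{\rm t}}(x_i),\Phi_{j,\lambda_{\rm t}}(x_i))$ for every pair $m\ne j$, with $u$ a large multiple of $L$. Here $N_{\rm t}L\le N_{\rm e}^2\le n\le1/\delta$. With probability at least $1-\delta/4$, for all $m,j$ (including $m=j$) and all $h_m,h_j$,

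$$
|\langle h_m,h_j\rangle_n-\langle h_m,h_j\rangle|\le\zeta\|h_m\|_{m,\lambda_{\rm t}}\|h_j\|_{j,\lambda_{\rm t}},\qquad\zeta=C\sqrt{N_{\rm t}L/n}. \tag{18}
$$

By (3) and the sample size condition,

$$
d^2\zeta^2\le Cc_1^2N_{\rm t}L/N_{\rm e}^2\le Cc_1^2\sqrt{L/N_{\rm t}} . \tag{19}
$$

We may therefore assume $\zeta\le1/4$. For $\lambda\ge\lambda_{\rm t}$, the empirical and population versions of $\|\cdot\|_{m,\lambda}^2$ then agree within a factor of two.

We verify the conditions of Proposition 7 for the empirical measure, with $\omega=2(\theta/d+\zeta)$.

*Condition (C1).* The empirical $\mathcal N_m(\lambda)$ is the average over $i$ of the squared norm of evaluation at $x_i$, taken in the empirical version of $\|\cdot\|_{m,\lambda}$. It is at most $2C_1^2\lambda^{-s}$.

*Conditions (C2) and (C4).* These follow from (18), the equivalence of norms, and their population versions.

*Condition (C3).* The trace is the squared Hilbert–Schmidt norm of the bilinear form $\langle h_m,h_j\rangle_n$, relative to the two regularized empirical norms. Replacing these by the population norms changes it by a bounded factor. The form is then the average of the tensors

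$$
\Phi_{m,\lambda_2}(x_i)\otimes\Phi_{j,\lambda_{\rm e}}(x_i).
$$

Each has norm at most $C_1^2\sqrt{N_{\rm t}N_{\rm e}}$, and their mean has squared norm at most $C(\theta/d)^2N_{\rm e}$. By the first concentration inequality, all squared deviations are at most $C\zeta^2N_{\rm e}$ with probability at least $1-\delta/4$.

*Condition (8).* Every component claimed to be selected has $\|f_m^*\|\ge\rho_{\rm t}$, because $\Psi(\lambda_2)\ge\rho_{\rm t}^2$. The inequality $\|f_m^*\|_{\mathcal H_m}^{1+q}\le R\|f_m^*\|^q$ then gives $\lambda_{\rm t}\|f_m^*\|_{\mathcal H_m}^2\le\|f_m^*\|^2$. By (18), $\|f_m^*\|_n^2\ge\frac12\|f_m^*\|^2$. Thus (8) holds empirically after adjusting constants.

Finally, (19) and $\beta^2\le\varepsilon^2\lambda_2^{-s}$ give

$$
(d\omega)^2\beta^2\le8\theta^2\beta^2+Cc_1^2\varepsilon^2\sqrt{L\lambda_2^{-s}} .
$$

For small $c_1$, eight times the value of $D$ used in Appendix A therefore satisfies the requirement of Proposition 7. Apply that proposition conditionally on the inputs. Its error bound transfers to $L_2(\Pi)$ by the equivalence of norms and Assumption 3. ∎

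**Proof of Proposition 4, in both models.** Suppose a procedure selects at level $\rho=c\rho_{\rm t}$. The events $\{\hat I=\{m\}\}$ are disjoint, so under $f^*=0$ one of them has probability at most $\delta/M=e^{-L}$. Fix that $m$.

Let $N=\lfloor N_{\rm t}\rfloor$, and draw independent uniform signs $\xi_k$. For small $c$, the function

$$
f^*=\rho N^{-1/2}\sum_{k\le N}\xi_k\phi_{k,m}
$$

belongs to $\mathcal F(\rho)$.

Let $\Gamma$ be the Gram matrix of these $N$ eigenfunctions. In the Gaussian model, $\Gamma=I$. For random design, use the empirical Gram matrix and restrict to the event (18). There $\|\Gamma\|_{\rm op}\le C$, because $\mu_{N,m}\ge c_0'\lambda_{\rm t}$.

Given the inputs, the likelihood ratio of this mixture against $f^*=0$ has second moment

$$
\mathrm E_{\xi,\xi'}\exp\Big(\frac{\rho^2\,\xi^\top\Gamma\xi'}{N\varepsilon^2}\Big)\le\exp\Big(\frac{\|\Gamma\|_{\rm op}^2\,\rho^4}{2N\varepsilon^4}\Big)\le e^{L/2}
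$$

when $c$ is small. Under the mixture, $\hat I=\{m\}$ and the restriction hold together with probability at least $1-2\delta$. The Cauchy–Schwarz inequality gives $1-2\delta\le e^{-L/4}$, which is false for small $\delta_0$. ∎
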